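# Optimal convergence exponent of the inexact projected gradient method for vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inexact projected gradient method of Fukuda and Graña Drummond, with relative error $\sigma\in(0,1)$ and Armijo parameter $\delta$, for smooth cone-convex objectives from a Hilbert space into $\mathbb R^m$. Without scalarization compatibility of the directions, completeness of the image or pointedness of the cone, we show that the objective values become weakly efficient in the limit. If the objective is cone-convex with Lipschitz derivative on the whole space, the gap to any feasible point is $O(k^{-\gamma})$, with a constant depending only on the parameters and the initial data. The exponent $\gamma$ is explicit for every value of $\sigma$, $\delta$ and the Lipschitz constant, and no larger exponent holds uniformly in the dimension. It undergoes phase transitions as the Lipschitz constant grows, and beyond a threshold it is strictly smaller for constrained problems than for unconstrained ones. We also prove weak convergence of the iterates when a feasible point dominates all of them and the directions are compatible up to nonincreasing errors $\epsilon_k$ with $\sum\epsilon_k/(k+1)<\infty$. In infinite dimension this summability condition is sharp.

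**Keywords:** Armijo rule; Convergence rate; Projected gradient method; Vector optimization; Weak efficiency

## 1 Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $F\colon H\to\mathbb R^m$ a continuously differentiable map. Values of $F$ are compared through a closed convex cone $K\ne\mathbb R^m$ with nonempty interior, not necessarily pointed. We write $u\preceq v$ when $v-u\in K$ and $u\prec v$ when $v-u\in\operatorname{int}(K)$. Our problem is

$$\min\ F(x)\quad\text{s.t.}\quad x\in C, \tag{1}$$

and we look for *weakly efficient* points, that is, points $x^*\in C$ for which no $x\in C$ satisfies $F(x)\prec F(x^*)$. The cone $K=\mathbb R^m_+$ gives multiobjective optimization. Throughout, $F$ is *$K$-convex* on $C$: for $x,z\in C$ and $t\in[0,1]$, $F(tx+(1-t)z)\preceq tF(x)+(1-t)F(z)$.

Descent methods solve (1) without weights fixed in advance. Steepest descent was developed in [4, 9] and the projected gradient method in [6, 8]. Fukuda and Graña Drummond [7] allowed a relative error $\sigma$ in the subproblem that defines the search direction. Their main result [7, Theorem 5.6] states that, for $H=\mathbb R^n$ and pointed $K$, the iterates converge to a weakly efficient point under two assumptions:

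- *Completeness:* every $K$-decreasing sequence in $F(C)$ has a lower bound in $F(C)$.
- *Scalarization compatibility:* every direction is the exact projected gradient direction of a weighted sum of the objectives.

Nonpointed cones are treated under further hypotheses in [7, Theorem 6.1]. Compatibility is restrictive: in ordinary scalar minimization it allows no error at all.

Subsequent work treats quasiconvex objectives [2] and Riemannian manifolds [19]. Rates of order $1/k$ are known for exact multiobjective methods [5, 13, 20]. Fan, Tang and Yang [3] obtain this order for an inexact method whose stopping test involves a vector of weights. For a single objective, Lee and Wright [11] analyze the relative error criterion used here, with an Armijo search. Their $O(1/k)$ bound assumes that the initial level set lies within bounded distance of the solution set. For unconstrained gradient descent with relative errors and constant steps, Vernimmen and Glineur [18] bound the gradient norm and find the largest admissible step. Bounds in terms of the initial distance are available for modified algorithms [16, 17].

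Here we determine what the unmodified method of [7] guarantees, independently of the dimension, once both assumptions are dropped. The objective values are always weakly efficient in the limit (Theorem 5.3). Suppose further that $F$ is $K$-convex with Lipschitz derivative on $H$, and let $L$ be the Lipschitz constant multiplied by the step parameter $\beta$. With $c=\sqrt{1-\sigma}$ and Armijo parameter $\delta$, the gap to any feasible point is $O(k^{-\gamma})$ (Corollary 5.2), where

$$\gamma=\frac{\delta c}{\delta+(1-\delta)\,\omega} \tag{2}$$

and $\omega$ is given by the following table.

| Range of $L$ | $\omega$ for arbitrary $C$ | $\omega$ for $C=H$ |
|---|---|---|
| $L\le 2/(1+\sqrt\sigma)$ | $0$ | $0$ |
| $2/(1+\sqrt\sigma)\le L\le 2$ | $1-1/L-c^2L/4$ | $1-1/L-c^2L/4$ |
| $2\le L\le 2/c$ | $\sigma(1-1/L)$ | $1-1/L-c^2L/4$ |
| $L\ge 2/c$ | $\sigma(1-1/L)$ | $1-c$ |

Every entry is optimal, and examples valid for $N$ iterations exist in dimension $O(\log^2N)$ (Theorem 6.2). Thus the Armijo parameter affects the exponent exactly when $L>2/(1+\sqrt\sigma)$, and constraints lower it exactly when $L>2$. The first threshold equals the largest admissible constant step of [18] for relative gradient error $\sqrt\sigma$. We also recover the convergence theorems of [7] under weaker hypotheses (Theorem 7.2).

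The paper is organized as follows. Section 2 collects notation and auxiliary facts, and Section 3 describes the method. Section 4 compares a block of iterations with a proximal step. The upper bound is proved in Section 5 and its optimality in Section 6. Section 7 deals with convergence of the iterates, and Section 8 closes with some comments.

## 2 Preliminaries

Let $K^*=\{w:\langle w,z\rangle\ge0\text{ for all }z\in K\}$. Fix a compact set $G\subset K^*\setminus\{0\}$ whose convex hull generates $K^*$, and put $\varphi(z)=\max_{w\in G}\langle w,z\rangle$. This function is sublinear and $K$-monotone. Moreover, $z\preceq0$ if and only if $\varphi(z)\le0$, and $z\prec0$ if and only if $\varphi(z)<0$ [7, Section 2].

Fix $\beta>0$. For $w\in K^*$ the function $f_w=\beta\langle w,F\rangle$ is convex on $C$. We measure progress by the *gap*

$$\rho(x,z)=\min_{w\in G}\{f_w(x)-f_w(z)\}=-\beta\varphi(F(z)-F(x)),$$

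which underlies the merit functions of [13, 14]. We have $\rho(x,z)\ge0$ if and only if $F(z)\preceq F(x)$. A point $x\in C$ is weakly efficient if and only if $\rho(x,z)\le0$ for all $z\in C$. The function $\rho(x,\cdot)$ is concave and continuous on $C$. With $JF$ the derivative of $F$, all $x,x',z\in C$ satisfy

$$\rho(x,z)\ge\rho(x,x')+\rho(x',z),\qquad \rho(x,z)\le-\beta\varphi(JF(x)(z-x)). \tag{3}$$

We need the usual proximal inequality in the following form.

**Lemma 2.1.** *Let $\Omega\ni0$ be closed and convex, let $\psi$ be concave and continuous on $\Omega$ with $\psi(0)=0$, and let $\Lambda>0$. Denote by $P$ the maximum of $\psi(d)-\|d\|^2/(2\Lambda)$ over $\Omega$ and by $\Lambda s$ its maximizer. Then*

$$\psi(d)\le P-\tfrac{\Lambda}{2}\|s\|^2+\langle s,d\rangle\quad\text{for all }d\in\Omega. \tag{4}$$

*In particular, $\Lambda\|s\|^2\le2P$.*

*Proof.* The maximizer exists and is unique by strong concavity. Comparing $\Lambda s$ with $\Lambda s+t(d-\Lambda s)$ and letting $t\downarrow0$ gives $\psi(d)\le\psi(\Lambda s)+\langle s,d-\Lambda s\rangle$. Now substitute $\psi(\Lambda s)=P+\Lambda\|s\|^2/2$. For the last claim take $d=0$. □

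For $x\in C$ let

$$h_x(v)=\beta\varphi(JF(x)v)+\tfrac12\|v\|^2.$$

The exact direction $v(x)$ is the minimizer of $h_x$ over $C-x$, and $\theta(x)\le0$ is the minimum value. Put $a(x)=|\theta(x)|-\|v(x)\|^2/2$.

**Lemma 2.2.** *We have $a(x)\ge0$ and*

$$-\beta\varphi(JF(x)d)\le a(x)+\langle v(x),d\rangle\quad\text{for all }d\in C-x. \tag{5}$$

*If $C=H$, then $a(x)=0$.*

*Proof.* The first two claims are Lemma 2.1 with $\Lambda=1$. If $C=H$, take $d=tv(x)$ in (5), divide by $t$ and let $t\to\infty$. This gives $a(x)+\|v(x)\|^2\le\|v(x)\|^2$. □

**Assumption 2.3.** *A parameter $L\in(0,\infty]$ is given. If $L<\infty$, then each $f_w$, $w\in G$, is convex on $H$ and has an $L$-Lipschitz gradient on $H$.*

The value $L=\infty$ imposes nothing beyond the hypotheses of Section 1. We use the convention $1/\infty=0$.

## 3 The inexact method

**Definition 3.1** ([7]). *A vector $v\in C-x$ is a $\sigma$-approximate direction at $x$ if $h_x(v)\le(1-\sigma)\theta(x)$.*

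**Algorithm 3.2** ([7, Algorithm 3.3]).

1. Take $x^0\in C$, $\beta>0$, $\tau>1$ and $\delta,\sigma\in(0,1)$. Set $k=0$.
2. Find a $\sigma$-approximate direction $v^k$ at $x^k$. Stop if $h_{x^k}(v^k)=0$.
3. Let $t_k$ be the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ with $F(x^k+tv^k)\preceq F(x^k)+\delta t\,JF(x^k)v^k$.
4. Set $x^{k+1}=x^k+t_kv^k$, increase $k$ by one and return to step 2.

Exact directions are $\sigma$-approximate for every $\sigma$, so excluding $\sigma=0$ excludes no run. If the algorithm stops, then $\theta(x^k)=0$, and $x^k$ is weakly efficient by (3) and (5). Otherwise $JF(x^k)v^k\prec0$, so step 3 terminates. We assume that the generated sequence is infinite and write

$$u^k=v(x^k),\qquad a_k=a(x^k),\qquad D_k=-\beta\varphi(JF(x^k)v^k)>0,$$

$$T_k=1+\sum_{j<k}t_j,\qquad \Gamma_k=\max_{w\in G}\|\nabla f_w(x^k)\|.$$

**Lemma 3.3.** *For all $k$ and all $z\in C$,*

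$$\|v^k\|^2+c^2\|u^k\|^2+2c^2a_k\le2D_k, \tag{6}$$

$$D_k\le a_k+\langle u^k,v^k\rangle, \tag{7}$$

$$\rho(x^k,z)\le a_k+\langle u^k,z-x^k\rangle, \tag{8}$$

$$\rho(x^k,x^{k+1})\ge\delta t_kD_k. \tag{9}$$

*In particular, $\rho(x^k,z)$ is nonincreasing in $k$.*

*Proof.* Inequality (6) restates Definition 3.1. Inequalities (7) and (8) follow from (5) and (3). Applying $\varphi$ to the test in step 3 gives (9), and monotonicity then follows from (3). □

**Lemma 3.4.** *If $L<\infty$, then for all $k$*

$$t_k\ge t_*:=\min\Big\{1,\frac{1-\delta}{\tau L}\Big\},\qquad \Gamma_k^2\le2\Gamma_0^2+4L\Gamma_0\|x^k-x^0\|.$$

*Proof.* Let $w\in G$. The descent lemma and (6) give

$$f_w(x^k+tv^k)-f_w(x^k)-\delta t\langle\nabla f_w(x^k),v^k\rangle\le-(1-\delta)tD_k+Lt^2D_k.$$

So every $t\le(1-\delta)/L$ passes the test, which proves the first claim. Next, a standard inequality for smooth convex functions ([12, Theorem 2.1.5], whose proof holds in $H$) and $f_w(x^k)\le f_w(x^0)$ give

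$$\|\nabla f_w(x^k)-\nabla f_w(x^0)\|^2\le2L\big[f_w(x^k)-f_w(x^0)-\langle\nabla f_w(x^0),x^k-x^0\rangle\big]\le2L\Gamma_0\|x^k-x^0\|.$$

The second claim follows. □

We now put the exponent in the form used in the proofs. For arbitrary $C$ let $\mu=c^2\min\{1,L/2\}$. If $C=H$, we may take instead $\mu=\min\{c,c^2L/2\}$. In either case define

$$\omega=\max\Big\{0,\ 1-\mu-\frac{1-\mu^2/c^2}{L}\Big\}, \tag{10}$$

and define $\gamma$ by (2). Substitution gives the table of Section 1. Note that $0<\mu\le c$, $0\le\omega\le1-\mu$ and $0<\gamma\le c<1$. We put $\alpha=1-\gamma$.

## 4 Relation between blocks of iterations and proximal steps

Estimates for a single iteration do not distinguish an oscillation from a genuine displacement, so we average over many iterations. Fix $i<j$, call $\{i,\dots,j-1\}$ a *block*, and write

$$x=x^i,\qquad x'=x^j,\qquad S=T_j-T_i,\qquad R=\rho(x,x').$$

A bar denotes the average over the block with weights $t_k/S$. Thus $x'-x=S\bar v$.

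**Lemma 4.1.** *We have*

$$S\bar D\le R/\delta,\qquad S\|\bar v\|^2+c^2S\|\bar u\|^2\le2R/\delta. \tag{11}$$

*If $S\ge1$, then*

$$\rho(x',z)\le\langle\bar u,z-x'\rangle+\frac{3R}{\delta c^2}\quad\text{for all }z\in C. \tag{12}$$

*Proof.* The bounds (11) follow from (3), (9), (6) and Jensen's inequality. By (6), $\bar a\le\bar D/c^2$, the average of $\|u^k\|$ is at most $\sqrt{2\bar D}/c$, and $\|x'-x^k\|\le S\sqrt{2\bar D}$ for $k$ in the block. By (8),

$$\rho(x',z)\le\rho(x^k,z)\le a_k+\langle u^k,z-x'\rangle+\|u^k\|\,\|x'-x^k\|.$$

Averaging over $k$ gives (12). □

The next result is where the regimes of the table arise.

**Proposition 4.2.** *Let $\mathcal E=(\Gamma_i+\Gamma_j)\|\bar v\|+L\|\bar v\|^2/2$ if $L<\infty$, and $\mathcal E=0$ if $L=\infty$. Then*

$$S\big(\|\bar v\|^2+c^2\|\bar u\|^2-2\mu\langle\bar u,\bar v\rangle\big)\le2\Big(\frac c\gamma-\mu\Big)R+2\mathcal E. \tag{13}$$

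*Proof.* Let $U$ and $V$ be the averages of $\|u^k-\bar u\|^2$ and $\|v^k-\bar v\|^2$. Averaging (6) and (7) gives

$$\|\bar v\|^2+V+c^2\|\bar u\|^2+c^2U+2c^2\bar a\le2(1-\mu)\bar D+2\mu\big(\bar a+\langle\bar u,\bar v\rangle+\sqrt{UV}\big).$$

We have $\mu\bar a\le c^2\bar a$, because either $\mu\le c^2$, or $C=H$ and $\bar a=0$. Also $2\mu\sqrt{UV}\le c^2U+\mu^2V/c^2$. Hence

$$\|\bar v\|^2+c^2\|\bar u\|^2-2\mu\langle\bar u,\bar v\rangle\le2(1-\mu)\bar D-(1-\mu^2/c^2)V. \tag{14}$$

By (2), $c/\gamma-\mu=\omega/\delta+(1-\mu-\omega)$. If $L=\infty$, then $\omega=1-\mu$, and (13) follows from (14) and (11).

Let $L<\infty$ and $w\in G$. We evaluate $f_w$ along the *shifted* iterates $x^k-\bar v$. Convexity and the descent lemma at $x^k$ yield

$$\begin{aligned}f_w(x^{k+1}-\bar v)-f_w(x^k-\bar v)&\le t_k\big[f_w(x^k+v^k-\bar v)-f_w(x^k-\bar v)\big]\\&\le t_k\big[\langle\nabla f_w(x^k),v^k\rangle+\tfrac L2\|v^k-\bar v\|^2\big].\end{aligned}$$

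Sum over the block, and use $\langle\nabla f_w(x^k),v^k\rangle\le-D_k$ together with

$$f_w(x'-\bar v)\ge f_w(x')-\Gamma_j\|\bar v\|,\qquad f_w(x-\bar v)\le f_w(x)+\Gamma_i\|\bar v\|+\tfrac L2\|\bar v\|^2.$$

Since $w\in G$ is arbitrary, we obtain

$$S(\bar D-LV/2)\le R+\mathcal E. \tag{15}$$

By (10), $1-\mu^2/c^2\ge L(1-\mu-\omega)$. So the right side of (14) is at most $2\omega\bar D+2(1-\mu-\omega)(\bar D-LV/2)$. Now apply (11) and (15), recalling that $0\le1-\mu-\omega\le1$. □

We next bring in a proximal step much longer than the block. Put $\nu=\alpha/12$ and

$$P_k=\max_{z\in C}\Big\{\rho(x^k,z)-\frac{\|z-x^k\|^2}{2T_k^{1-\nu}}\Big\}\ge0.$$

This is a regularized merit function of the kind studied in [14]. For a block, write

$$T=T_i,\qquad T'=T_j,\qquad \varepsilon=T^{-\nu},\qquad \Lambda=T^{1-\nu}=\varepsilon T,\qquad \Lambda'=(T')^{1-\nu}.$$

The block is *admissible* if $\varepsilon^2T\le S\le2\varepsilon^2T$. In that case

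$$1\le1/\varepsilon\le S,\qquad \varepsilon\Lambda\le S\le2\varepsilon\Lambda,\qquad T'\le3T,\qquad 0\le\Lambda'-\Lambda\le\varepsilon S\le2\varepsilon^2\Lambda. \tag{16}$$

In this section and the next, the constants in $O(\cdot)$ depend only on $\sigma$, $\delta$ and $L$.

**Proposition 4.3.** *For an admissible block, $P_j=O(R/\varepsilon)$, and there is $\hat u\in H$ with $S\|\hat u\|^2=O(R)$ such that*

$$\rho(x',z)\le\langle\hat u,z-x'\rangle+O(R/\varepsilon)\quad\text{for all }z\in C, \tag{17}$$

$$S\|\bar v-c\hat u\|^2\le\frac{2c\alpha}{\gamma}R+2(c-\mu)(P_i-P_j)+2\mathcal E+O(\varepsilon R). \tag{18}$$

*Proof.* Let $z'=x'+\Lambda's$ attain the maximum in $P_j$. By (12), $P_j\le\Lambda'\|\bar u\|^2/2+O(R)$. Hence Lemma 2.1, (11) and (16) give

$$P_j=O(R/\varepsilon),\qquad S\|s\|^2\le S\|\bar u\|^2+O(\varepsilon R)=O(R).$$

Define $\hat u=(\mu/c)\bar u+(1-\mu/c)s$. Then $S\|\hat u\|^2\le S\|\bar u\|^2+O(\varepsilon R)$ by convexity. Inequality (17) is a convex combination of (12) and (4).

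Using $z'$ as a competitor in $P_i$, together with (3), we get

$$P_i\ge R+P_j+\frac{\Lambda'}2\|s\|^2-\frac{\|\Lambda's+S\bar v\|^2}{2\Lambda}.$$

After expanding the square, this reads

$$S\langle s,\bar v\rangle\ge R+P_j-P_i-\frac{\Lambda'-\Lambda}{\Lambda}\Big(S\langle s,\bar v\rangle+\frac{\Lambda'}2\|s\|^2\Big)-\frac{S^2}{2\Lambda}\|\bar v\|^2.$$

The last two terms are $O(\varepsilon R)$ by (16), because $\|s\|^2$ and $\|\bar v\|^2$ are $O(R/S)$. Finally,

$$S\|\bar v-c\hat u\|^2\le S\big(\|\bar v\|^2+c^2\|\bar u\|^2-2\mu\langle\bar u,\bar v\rangle\big)-2(c-\mu)S\langle s,\bar v\rangle+O(\varepsilon R).$$

Insert (13) and the lower bound on $S\langle s,\bar v\rangle$. Since $(c/\gamma-\mu)-(c-\mu)=c\alpha/\gamma$, we obtain (18). □

## 5 Convergence analysis

We can now prove the main estimate. As in the classical analysis of the proximal point method [10], we combine the squared distance with the gap multiplied by the elapsed time. Here the combination also contains $P_k$ and is allowed to grow.

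**Theorem 5.1.** *Under Assumption 2.3 there is a constant $M$, depending only on $\sigma$, $\delta$ and $L$, such that every sequence generated by Algorithm 3.2 satisfies*

$$\|x^k-y\|^2+T_k\,\rho(x^k,y)\le M\big(\|x^0-y\|^2+\Gamma_0^2\big)\,T_k^{1-\gamma}$$

*for all $k$ and all $y\in C$ with $F(y)\preceq F(x^k)$.*

*Proof.* Fix $y\in C$ and write $r_k=\|x^k-y\|$, $\Delta_k=\rho(x^k,y)$ and $N=r_0^2+\Gamma_0^2$.

*Step 1: the distance over one block.* Consider an admissible block with $\Delta_j\ge0$. By (3), $R\le\Delta_i-\Delta_j$. Put $e=\bar v-c\hat u$, so that $S\|e\|^2=O(R)$. From (17) we get

$$r_j^2\le r_i^2+2S\langle\bar v,x'-y\rangle\le r_i^2+2S\langle e,x-y\rangle-2cS\Delta_j+O(\Lambda R).$$

Here we used $S^2\langle e,\bar v\rangle=O(SR)$ and $S\le S/\varepsilon\le2\Lambda$. Next apply

$$2S\langle e,x-y\rangle\le\frac{\alpha S}{T}r_i^2+\frac T\alpha S\|e\|^2$$

and (18). Note that $T(P_i-P_j)=TP_i-T'P_j+SP_j$ and $SP_j=O(\Lambda R)$. With $b=2(c-\mu)/\alpha\ge0$, the result is

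$$r_j^2+bT'P_j\le\Big(1+\frac{\alpha S}T\Big)r_i^2+bTP_i+\frac{2c}\gamma TR-2cS\Delta_j+\frac2\alpha T\mathcal E+O(\Lambda R). \tag{19}$$

*Step 2: the term $T\mathcal E$.* Only $L<\infty$ needs attention. By (11) and (16), both $T\|\bar v\|^2$ and $\Lambda S\|\bar v\|^2$ are $O(\Lambda R)$. Since $T^2/(\Lambda S)\le\varepsilon^{-3}$,

$$T(\Gamma_i+\Gamma_j)\|\bar v\|\le\Lambda S\|\bar v\|^2+\varepsilon^{-3}(\Gamma_i+\Gamma_j)^2.$$

Both $x$ and $x'$ lie within $r_0+r_i+S\|\bar v\|$ of $x^0$. So Lemma 3.4 and Young's inequality give

$$\varepsilon^{-3}(\Gamma_i+\Gamma_j)^2=O\big(\varepsilon^{-9}\Gamma_0^2+\varepsilon^3(r_0^2+r_i^2+S^2\|\bar v\|^2)\big).$$

Our choice of $\nu$ makes $\varepsilon^{-9}=\varepsilon^3T^\alpha$. Also $\varepsilon^3\le\varepsilon S/T$ and $S^2\|\bar v\|^2=O(\Lambda R)$. Therefore

$$T\mathcal E=O\Big(\Lambda R+\frac{\varepsilon S}T\,(r_i^2+NT^\alpha)\Big).$$

*Step 3: the recursion.* By (19) and Step 2, there is $M_1=M_1(\sigma,\delta,L)>0$ with

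$$\begin{aligned}r_j^2+bT'P_j\le{}&\Big(1+\frac ST(\alpha+M_1\varepsilon)\Big)r_i^2+bTP_i+\frac{2c}\gamma(T+M_1\Lambda)(\Delta_i-\Delta_j)\\&-2cS\Delta_j+\frac{M_1\varepsilon S}{T}NT^\alpha.\end{aligned}$$

Define

$$E_k=r_k^2+bT_kP_k+\frac{2c}\gamma\big(T_k+M_1T_k^{1-\nu}\big)\Delta_k+NT_k^\alpha.$$

Since $\Lambda'-\Lambda\le\varepsilon S$ and $(T')^\alpha-T^\alpha\le\alpha ST^{\alpha-1}$, we obtain

$$E_j-E_i\le\frac ST(\alpha+M_1\varepsilon)\Big(r_i^2+\frac{2c}\gamma T\Delta_j+NT^\alpha\Big)\le\frac ST(\alpha+M_1\varepsilon)E_i,$$

where the last step uses $0\le\Delta_j\le\Delta_i$. Moreover,

$$\frac ST\le\ln\frac{T'}T+\frac{S^2}{2T^2}\le\ln\frac{T'}T+\frac{\varepsilon S}T,\qquad \frac{\varepsilon S}T\le9\int_T^{T'}t^{-1-\nu}\,dt.$$

Hence

$$\frac{E_j}{(T')^\alpha}\le\frac{E_i}{T^\alpha}\exp\Big(9(M_1+1)\int_T^{T'}t^{-1-\nu}\,dt\Big). \tag{20}$$

*Step 4: chaining the blocks.* Let $i_0=0$, and let $i_{l+1}$ be the first index $j$, if there is one, with $T_j-T_{i_l}\ge T_{i_l}^{1-2\nu}$. These blocks are admissible because $t_k\le1$. From $\rho(x^0,z)\le\Gamma_0\|z-x^0\|$ we get $P_0\le\Gamma_0^2/2$ and $\Delta_0\le\Gamma_0r_0$, so $E_0=O(N)$.

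Suppose $\Delta_k\ge0$, and let $i$ be the largest $i_l\le k$. Then (20) applies to all blocks preceding $i$. Since $\int_1^\infty t^{-1-\nu}dt=1/\nu$,

$$r_i^2+T_i\Delta_i\le E_i=O(NT_i^\alpha).$$

Finally, $T_i\le T_k\le2T_i$ and $\Delta_k\le\Delta_i$. If $k>i$, then (11) for the block from $i$ to $k$ gives $\|x^k-x^i\|^2\le2T_i\Delta_i/\delta$. The theorem follows. □

**Corollary 5.2.** *If Assumption 2.3 holds with $L<\infty$, then for all $y\in C$ and all $k$,*

$$\rho(x^k,y)\le M\,\frac{\|x^0-y\|^2+\Gamma_0^2}{(1+t_*k)^{\gamma}}.$$

*Proof.* There is nothing to prove if $\rho(x^k,y)<0$. Otherwise combine Theorem 5.1 with Lemma 3.4. □

Without a Lipschitz condition we still have a qualitative conclusion. Let

$$\mathcal T=\{y\in C:F(y)\preceq F(x^k)\text{ for all }k\}.$$

**Theorem 5.3.** *Every sequence generated by Algorithm 3.2 satisfies $\lim_k\rho(x^k,y)\le0$ for all $y\in C$. Each weak accumulation point of $\{x^k\}$ is weakly efficient and belongs to $\mathcal T$. If $\mathcal T=\emptyset$, then $\|x^k\|\to\infty$.*

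*Proof.* Suppose that $\inf_k\rho(x^k,y)>0$ for some $y\in C$. Theorem 5.1 with $L=\infty$ shows that $\{T_k\}$ is bounded. By (3) and (9), $\sum t_kD_k<\infty$. Then (6) and the Cauchy–Schwarz inequality give $\sum t_k\|v^k\|<\infty$. So $\{x^k\}$ converges strongly to some $\bar x$, and $t_k\to0$.

For large $k$ the trial step $t=\tau t_k$ was therefore rejected. Hence some $w\in G$ satisfies

$$f_w(x^k+tv^k)-f_w(x^k)-t\langle\nabla f_w(x^k),v^k\rangle>(1-\delta)tD_k.$$

The segments $[x^k,x^k+tv^k]$ shrink to $\bar x$. By continuity of $JF$ and boundedness of $G$, the left side is $o(t\|v^k\|)$. As $\|v^k\|^2\le2D_k$, it follows that $D_k\to0$. Now (6) and (8) give $\lim_k\rho(x^k,y)\le0$, a contradiction.

The set $\{x\in C:F(x)\preceq F(x^k)\}$ is closed and convex and contains all later iterates. So every weak accumulation point $x^*$ lies in $\mathcal T$. By (3), $\rho(x^*,y)\le\lim_k\rho(x^k,y)\le0$ for all $y\in C$, so $x^*$ is weakly efficient. If $\mathcal T$ is empty, there is no weak accumulation point, and hence no bounded subsequence. □

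## 6 Optimality of the exponent

Our examples superpose a slow outward spiral and an oscillation of period two. As in smooth convex interpolation [15], we prescribe the gradients first and then build a function that has them. The spiral comes from the following curves.

**Lemma 6.1.** *Let $p,q>0$ with $p+q=1$. There is a smooth curve $\xi\colon[0,\infty)\to L^2(\mathbb R)$ such that, for all $s,s'$,*

$$\|\xi\|=1,\qquad\|\xi'\|^2=pq,\qquad\|\xi''\|\le1,\qquad\langle p\xi(s')-\xi'(s'),\xi(s)\rangle\le p\,e^{q(s'-s)}. \tag{21}$$

*For every integer $d\ge1$ there is also such a curve $\xi\colon[0,3\sqrt d\,]\to\mathbb R^{d+1}$.*

*Proof.* Suppose $\langle\xi(s'),\xi(s)\rangle=k(h)$, where $h=s'-s$. Then (21) says that $k(0)=1$, $k''(0)=-pq$, $k^{(4)}(0)\le1$ and $pk(h)-k'(h)\le pe^{qh}$. Recall that $pq\le1/4$.

In $L^2(\mathbb R)$ let $\xi(s)$ be the function $r\mapsto(2/\pi)^{1/4}\exp(-(r-\sqrt{pq}\,s)^2)$. Then $k(h)=e^{-pqh^2/2}$, so $k^{(4)}(0)=3p^2q^2$ and $pk-k'=p(1+qh)k\le pe^{qh}$.

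In $\mathbb R^{d+1}$ put $\vartheta=\sqrt{pq/d}$ and

$$\xi_l(s)=\binom dl^{1/2}\cos^{d-l}(\vartheta s)\sin^l(\vartheta s),\qquad l=0,\dots,d.$$

Then $k(h)=\cos^d(\vartheta h)$, so $k''(0)=-pq$ and $k^{(4)}(0)\le3p^2q^2$. On the given interval $|\vartheta h|\le3/2<\pi/2$, and

$$pk(h)-k'(h)=p\cos^d(\vartheta h)\Big(1+\frac{q\tan(\vartheta h)}{\vartheta}\Big).$$

For $h\ge0$ this is at most $p(1+q\sin(\vartheta h)/\vartheta)\le p(1+qh)$. For $h<0$ it is at most $p\,k(h)(1+qh)$. Both bounds are at most $pe^{qh}$. □

**Theorem 6.2.** *Fix the parameters of Algorithm 3.2 and $L\in(0,\infty]$. Let $\gamma$ be either of the two exponents of Section 3, and let $\eta\in(\gamma,1)$. There are constants $k_0$ and $M_0$, depending only on $\sigma,\delta,L,\eta$, for which the following holds.*

*(i) There is a problem on an infinite-dimensional $H$, with $m=1$, $K=\mathbb R_+$ and $G=\{1\}$, that satisfies Assumption 2.3 and has $0$ as a minimizer. It has $C=H$ if $\gamma$ is the unconstrained exponent. Some run of Algorithm 3.2 on this problem has $t_k=1$, $\|x^0\|+\Gamma_0\le M_0$ and, for all $k$,*

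$$\rho(x^k,0)\ge\frac{1-\eta}2\,(k+k_0)^{-\eta},\qquad\|x^k\|\ge(k+k_0)^{(1-\eta)/2}.$$

*(ii) For $n\ge4$ the same holds with $H=\mathbb R^n$, for all $k$ such that $k+k_0\le e^{3\sqrt{n-3}}$.*

*Proof.* *Parameters.* We choose a finite $\lambda\le L$, a number $\kappa>0$ and a set $C\subset H=H_0\times\mathbb R^2$. Here $H_0$ is the space of Lemma 6.1, with $d=n-3$ in (ii). Points of $H$ are written $(X,\zeta,\chi)$.

- (a) For the unconstrained exponent, or if $L\le2$, take $C=H$, $\lambda=\min\{L,2/c\}$, $\kappa=1$ and $\Theta=\lambda^2/2$.
- (b) Otherwise take $C=\{(X,\zeta,\chi):|\zeta|\le\kappa\chi\}$ and $\Theta=2\lambda-2+\lambda^2\kappa^2/2$. Here $\lambda=L$ if $L<\infty$, and $\lambda>2$ is large if $L=\infty$.

Put $\omega'=(2\lambda-2-c^2\Theta)/(2\lambda)$. In case (a), $\omega'=\omega$ whenever $\omega>0$. In case (b), $\omega'=\sigma(1-1/\lambda)-c^2\lambda\kappa^2/4$, which can be made as close to $\omega$ as we wish. The inequality $\eta>\gamma$ means that $\frac\eta c\big(1+\frac{1-\delta}\delta\omega\big)>1$. So we can fix $\lambda$, $\kappa$ and $B\ge0$, with $B=0$ if $\omega=0$, such that

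$$\frac\eta c>\delta\Big(\frac\eta c+2\lambda B\Big),\qquad\frac\eta c+2\lambda B\omega'>1. \tag{22}$$

*The objective.* Apply Lemma 6.1 with $p=(1-\eta)/2$ and $q=(1+\eta)/2$. For real $T\ge1$ with $\ln T$ in the domain of $\xi$, define

$$z(T)=T^p\xi(\ln T),\qquad g(T)=c^{-1}T^{-q}(p\xi-\xi')(\ln T),\qquad e_T=pT^{-1-\eta}.$$

Then $z'(T)=T^{-q}(p\xi+\xi')(\ln T)$. From (21) and $\langle\xi,\xi'\rangle=0$ we get

$$\|z'(T)\|^2=c^2\|g(T)\|^2=e_T,\qquad\langle g(T),z'(T)\rangle=-\frac\eta c\,e_T,$$

$$\langle g(T'),z(T)\rangle\le\frac pc\,T^{-\eta}=\langle g(T),z(T)\rangle\quad\text{for all }T,T'. \tag{23}$$

Also $\|z''(T)\|+\|g'(T)\|=O(\sqrt{e_T}/T)$. In this proof, $O(\cdot)$ depends only on the parameters just fixed, and not on the dimension.

Let $Q$ be the closed convex hull of $0$ and all the vectors $g(T)$, and set

$$\phi(X)=\max_{g\in Q}\Big\{\langle g,X\rangle-\frac{\|g\|^2}{2\lambda}\Big\}.$$

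This function is convex and satisfies $\phi\ge0=\phi(0)$. Its gradient at $X$ is the projection of $\lambda X$ onto $Q$, so it is $\lambda$-Lipschitz. By (23), $z(T)$ is normal to $Q$ at $g(T)$. Hence, at $X(T)=z(T)+g(T)/\lambda$,

$$\nabla\phi(X(T))=g(T),\qquad\phi(X(T))=\frac pc\,T^{-\eta}+\frac{e_T}{2\lambda c^2}. \tag{24}$$

Take $F=f/\beta$, where $f(X,\zeta,\chi)=\phi(X)+\lambda\zeta^2/2$. Assumption 2.3 holds, and $0\in C$ is a minimizer.

*The run.* With $T=k+k_0$, let

$$x^k=\big(X(T),\ \zeta_k,\ |\zeta_k|/\kappa\big)\in C,\qquad\zeta_k=(-1)^k\sqrt{Be_T},\qquad v^k=x^{k+1}-x^k.$$

Then $\nabla f(x^k)=(g(T),\lambda\zeta_k,0)$ and $v^k=(z'(T),-2\zeta_k,0)+O(\sqrt{e_T}/T)$. Together with (24), this gives

$$\begin{aligned}D_k&=e_T\big(\eta/c+2\lambda B+O(1/T)\big),\\ \|v^k\|^2&=e_T\big(1+4B+O(1/T)\big),\\ f(x^k)-f(x^{k+1})&=e_T\big(\eta/c+O(1/T)\big).\end{aligned}$$

We claim that

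$$|\theta(x^k)|\le e_T\Big(\frac1{2c^2}+B\Theta\Big). \tag{25}$$

In case (a) this is an equality, since $|\theta(x^k)|=\|\nabla f(x^k)\|^2/2$. In case (b) the subproblem separates, and the variable $X$ contributes $e_T/(2c^2)$. By symmetry assume $\zeta_k=\zeta\ge0$. A feasible displacement $(d_1,d_2)$ of the last two variables satisfies $d_1+2\zeta+\kappa d_2\ge0$. Subtracting $(\lambda-2)\zeta$ times this expression and completing squares, we find

$$\lambda\zeta d_1+\frac{d_1^2+d_2^2}2\ge-\Big(2\lambda-2+\frac{(\lambda-2)^2\kappa^2}2\Big)\zeta^2\ge-\Theta\zeta^2.$$

This proves (25). Consequently,

$$c^2\theta(x^k)-h_{x^k}(v^k)\ge e_T\big(\eta/c+2\lambda B\omega'-1+O(1/T)\big).$$

Take $k_0$ large. By the second inequality in (22), the right side is positive, so $v^k$ is $\sigma$-approximate and the algorithm does not stop. By the first, $f(x^k)-f(x^{k+1})\ge\delta D_k$, so the unit step is accepted. Thus $\{x^k\}$ is a run of Algorithm 3.2.

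The bound on $\rho(x^k,0)=f(x^k)$ follows from (24), and $\|x^k\|\ge\langle X(T),\xi(\ln T)\rangle\ge T^p$. Finally, $\|x^0\|$ and $\Gamma_0$ are bounded in terms of the fixed parameters and $k_0$. □

Since $\eta>\gamma$ is arbitrary, neither the decay exponent of the gap nor the growth exponent of the distance in Theorem 5.1 can be improved. The examples carry over to any cone $K$: take $e\in\operatorname{int}(K)$, $G=\{w\in K^*:\langle w,e\rangle=1\}$ and $F=(f/\beta)e$.

## 7 Convergence analysis with approximate compatibility

By Theorem 6.2, the iterates in infinite dimension may be unbounded even when a minimizer exists. We now find how much of scalarization compatibility is needed to make them converge. For $w\in\operatorname{conv}(G)$ let $h_x^w(v)=\langle\nabla f_w(x),v\rangle+\|v\|^2/2$.

**Definition 7.1.** *A vector $v\in C-x$ is $\epsilon$-compatible at $x$ if some $w\in\operatorname{conv}(G)$ satisfies*

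$$h_x^w(v)\le\min_{d\in C-x}h_x^w(d)+\epsilon\,|\theta(x)|.$$

For $\epsilon=0$ this is scalarization compatibility [7, Definition 4.2]. Moreover, an $\epsilon$-approximate direction is always $\epsilon$-compatible. Indeed, the subdifferential sum and chain rules give $w\in\operatorname{conv}(G)$ such that $v(x)$ minimizes $h^w_x$ over $C-x$ with value $\theta(x)$, and $h_x^w\le h_x$.

**Theorem 7.2.** *In Algorithm 3.2, let $v^k$ be $\epsilon_k$-compatible at $x^k$, where $\{\epsilon_k\}$ is nonnegative and nonincreasing and $\sum\epsilon_k/(k+1)<\infty$. If $\mathcal T\neq\emptyset$, then $\{x^k\}$ converges weakly to a weakly efficient point. If also Assumption 2.3 holds with $L<\infty$, then $\rho(x^k,y)=o(1/k)$ for every $y\in\mathcal T$.*

*Proof.* Fix $y\in\mathcal T$ and write $r_k=\|x^k-y\|$, $\Delta_k=\rho(x^k,y)\ge0$ and $\theta_k=|\theta(x^k)|$. By (3), (6) and (9),

$$\delta c^2t_k\theta_k\le\Delta_k-\Delta_{k+1}. \tag{26}$$

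Let $w=w^k$ be the weight in Definition 7.1, and let $d^k$ minimize $h^w_{x^k}$ over $C-x^k$. Strong convexity gives $\|v^k-d^k\|^2\le2\epsilon_k\theta_k$. The optimality condition for $d^k$ and the convexity of $f_w$ give

$$\langle d^k,y-x^k\rangle\ge\Delta_k+h^w_{x^k}(d^k)\ge\Delta_k+h^w_{x^k}(v^k)-\epsilon_k\theta_k.$$

Expanding $r_{k+1}^2$ and using $t_k\le1$, we obtain

$$r_{k+1}^2\le r_k^2+2t_k\sqrt{2\epsilon_k\theta_k}\;r_k-2t_k\Delta_k+\pi_k, \tag{27}$$

where $\pi_k=2t_k\big(\epsilon_k\theta_k-\langle\nabla f_w(x^k),v^k\rangle\big)\ge0$.

Let $\bar w$ be a large multiple of a relative interior point of $K^*$, so that $\bar w-\operatorname{conv}(G)\subset K^*$. The Armijo test yields

$$-\delta t_k\langle\nabla f_w(x^k),v^k\rangle\le f_w(x^k)-f_w(x^{k+1})\le f_{\bar w}(x^k)-f_{\bar w}(x^{k+1}).$$

Since $f_{\bar w}(x^k)\ge f_{\bar w}(y)$, this and (26) show that $\sum\pi_k<\infty$.

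Put $\lambda_k=2\epsilon_kt_k/(\delta c^2T_{k+1})$. By Young's inequality and (26), the second term on the right of (27) is at most $T_{k+1}(\Delta_k-\Delta_{k+1})+\lambda_kr_k^2$. Therefore $E_k=r_k^2+T_k\Delta_k$ satisfies

$$E_{k+1}\le(1+\lambda_k)E_k-t_k\Delta_k+\pi_k.$$

Because $\{\epsilon_k\}$ is nonincreasing and $T_k\le k+1$, summation by parts gives

$$\sum_k\frac{\epsilon_kt_k}{T_{k+1}}\le\sum_k\epsilon_k\ln\frac{T_{k+1}}{T_k}\le\sum_k\epsilon_k\ln\frac{k+2}{k+1}<\infty.$$

So $\sum\lambda_k<\infty$. It follows that $\{E_k\}$ converges and $\sum t_k\Delta_k<\infty$.

If $\{T_k\}$ is bounded, then $T_k\Delta_k$ converges by monotonicity of its factors. If $T_k\to\infty$, then $(T_k-T_j)\Delta_k\le\sum_{l\ge j}t_l\Delta_l$ for $k\ge j$, which forces $T_k\Delta_k\to0$. With Lemma 3.4, this proves the rate. In both cases $\|x^k-y\|$ converges for each $y\in\mathcal T$. Theorem 5.3 and Opial's lemma [1, Lemma 2.47] complete the proof. □

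Completeness implies $\mathcal T\ne\emptyset$. So the case $H=\mathbb R^n$, $\epsilon_k=0$ contains [7, Theorems 5.6 and 6.1], without the extra hypotheses used there for nonpointed cones. The summability condition cannot be relaxed in infinite dimension.

**Proposition 7.3.** *Let $\{\epsilon_k\}\subset[0,\sigma]$ be nonincreasing with $\sum\epsilon_k/(k+1)=\infty$. There are a bounded convex quadratic form on $C=H=\ell^2\times\mathbb R$ and a run of Algorithm 3.2 for it, with $\epsilon_k$-approximate directions, such that $\|x^k\|\to\infty$.*

*Proof.* Let $\lambda=(1-\delta)/2$ and $\beta F(X,\zeta)=\frac\lambda2\sum_{j\ge0}2^{-j}X_j^2$. Denote by $g^k$ the $X$-component of $\beta\nabla F(x^k)$, and take $v^k=(-g^k,\sqrt{\epsilon_k}\,\|g^k\|)$. Then $h_{x^k}(v^k)=(1-\epsilon_k)\theta(x^k)$, and the unit step is accepted because $\lambda\le2(1-\delta)$. For $k\le2^j$,

$$\|g^k\|\ge\lambda2^{-j}(1-\lambda2^{-j})^k|X^0_j|\ge\lambda2^{-j-1}|X^0_j|.$$

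Summing over $2^{j-1}<k\le2^j$ and then over $j\ge1$, we get

$$\sum_k\sqrt{\epsilon_k}\,\|g^k\|\ge\frac\lambda4\sum_{j\ge1}\sqrt{\epsilon_{2^j}}\,|X_j^0|.$$

By Cauchy condensation, $\sum_j\epsilon_{2^j}=\infty$. By uniform boundedness, the right side is then infinite for some $X^0\in\ell^2$. For this starting point $\zeta_k\to\infty$. □

## 8 Final remarks

The examples of Section 6 explain the table. When $L>2/(1+\sqrt\sigma)$, the method can sustain an oscillation that enlarges $|\theta(x^k)|$, and hence the permitted error, by more than it consumes. The surplus is spent on moving away from the solution, and only the Armijo test limits the size of the oscillation. When $L>2$, a constraint can stop the exact step at the oscillation's turning point, which increases the surplus. For $\sigma=0.1$ and the customary $\delta=10^{-4}$, the exponent exceeds $0.94$ when $L\le1.5$ and is below $0.002$ when $L=2$.

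Our optimality statements have three limits. First, Theorem 6.2 rules out every exponent larger than $\gamma$, but does not give a lower bound of order exactly $k^{-\gamma}$. Second, it concerns Algorithm 3.2 and not the oracle complexity of the problem. Third, the examples need a dimension that is infinite or grows with the number of iterations. We make no claim that the exponent, or the summability condition of Theorem 7.2, is optimal in a fixed finite dimension.
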